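# Stability of a pair of optimal bases under uncertainty: a universality theorem

Claude

*Autonomous unpublished manuscript*

Rohn showed that stability of a single nondegenerate optimal basis under independent interval variations of the data can be verified on finitely many explicit linear programs. We prove that two adjacent bases behave in an entirely different way, even if the feasible set is always a segment and only three bases are ever feasible. The data for which the third basis is optimal can form a homeomorphic copy of any compact set defined by rational polynomial equations and weak inequalities. Deciding stability of the pair is complete for the universal theory of the reals, and there are unstable problems in which every rational counterexample has exponentially many digits.

*linear program; interval data; optimal basis; universality; existential theory of the reals*

## Introduction

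We study linear programs

$$\max\{c^{t}x;\ Ax=b,\ x\geqslant 0\} \tag{1}$$

with an $m\times n$ matrix $A$, whose data are only known to satisfy the componentwise bounds

$$|A-A^0|\leqslant\Delta,\qquad |b-b^0|\leqslant\beta,\qquad |c-c^0|\leqslant\gamma. \tag{2}$$

Zero tolerances are allowed. A choice of data satisfying (2) is a *scenario*. A basis $B$ is *optimal* in a scenario if $A_B$ is nonsingular and the associated primal and dual solutions are feasible. The scenarios in which this happens form the *stability set* of $B$.

**Definition.** Let $\mathcal B$ be a set of bases. The problem (1), (2) is *$\mathcal B$-stable* if every scenario has a nondegenerate basic optimal solution whose basis belongs to $\mathcal B$.

For a single basis, Rohn [10] proved that it suffices to examine $2^{2m}$ explicit scenarios, with all entries at their bounds. In the language of the diet problem, this decides whether the choice of foods is the same for all data. When it is not, one wants to know which choices can occur. The first case is that of two bases differing by a single exchange.

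We show that this case already contains all the difficulty of solving real polynomial systems. This is so even if $n=m+1$, the vectors $b$ and $c$ are exact, each row and column of $A$ has at most one uncertain entry, and only three bases are ever feasible. For such problems we prove three things.

* The stability set of the third basis can be a copy of any compact set given by rational polynomial equations and weak inequalities.
* Deciding stability of the other two bases is $\forall\mathbb R$-complete. It stays hard if the stable instances are promised to withstand exponentially larger tolerances.
* No collection of scenarios of polynomial encoding length, however numerous, is in general a valid test of stability.

Here $\exists\mathbb R$ is the class of problems polynomially reducible to solvability of polynomial equations and inequalities over the reals, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [13]. Rohn's theorem places stability of one basis in coNP.

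Methods for one basis were developed further by Hladík [4], whose survey [3] asks for a test of whether a given basis is optimal in some scenario. Our theorem determines the complexity of that question already for three feasible bases. NP-hardness is known for nonsingularity of interval matrices [8] and for optimality of a given *point* in some scenario [9], but both problems reduce to finitely many linear systems. In robust control, a multilinear family can lose stability at an isolated interior point [2]. Universality theorems go back to Mnëv [7]. We borrow the use of addition and inversion from [1], the confinement of variables to a small range from [6], and the treatment of strict inequalities by repeated squaring from [13].

The main obstacle is that each uncertain coefficient occurs only once, and that three bases leave us only two inequalities in which to encode an entire polynomial system. Every linear combination of the two functions involved is a ratio of multiaffine polynomials, so it cannot be the sum of squares that one would like to use. We construct a combination that behaves like such a sum along one hypersurface, and let the same two inequalities hold the data close to that hypersurface.

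## Auxiliary results

We need four propositions, the first of which collects known facts. The Euclidean and maximum norms are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$, and $T_y$ is the diagonal matrix with diagonal $y$.

**Proposition 1.** *Let $p_1,\dots,p_s$ be rational quadratic forms of total encoding length $L$ in at least two and at most $L$ variables.*

(a) ([12], Section 3) *Deciding whether they have a common nonzero real root is $\exists\mathbb R$-complete.*

(b) ([5], Theorem 1, applied to $\sum p_j^2$ on the unit sphere) *There is an absolute integer constant $\alpha\geqslant2$ such that, if they have no such root, then $\max_j|p_j(\xi)|\geqslant 2^{-2^{\alpha L}}\|\xi\|^2$ for all $\xi$.*

We call a system $q_1(\xi)=\dots=q_\nu(\xi)=0$ *simple* if each $q_l$ is either a rational linear form or has the form

$$\xi_j-\xi_i-\xi_i\xi_j,\qquad i\ne j. \tag{3}$$

We write $q=(q_1,\dots,q_\nu)$.

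**Proposition 2.** *Given rational quadratic forms $p_j$ in $\xi_0,\dots,\xi_k$ and an integer $\ell\geqslant1$, one can construct, in time polynomial in $\ell$ and the length of the forms, a simple system in $\xi_0,\dots,\xi_d$ and an integer $M_0\geqslant1$ with the following properties.*

(a) *If $\|\xi\|_\infty\leqslant\frac14$, then all $|p_j(\xi)|$, as well as $|\xi_d-\xi_0^{2^\ell}|$, are at most $M_0\|q(\xi)\|$.*

(b) *A common root of the forms with maximum norm at most $\tau\leqslant\frac1{12}$ has exactly one extension to a solution of the system with $\|\xi\|_\infty\leqslant\frac14$. This extension satisfies $\|\xi\|_\infty\leqslant3\tau$.*

**Proof.** To square a variable $a$, introduce five new variables and the equations

$$a_1+a=0,\qquad a_2-a-aa_2=0,\qquad a_3-a_1-a_1a_3=0,$$

$$2a_4-a_2-a_3=0,\qquad a_4-a_5-a_5a_4=0.$$

In the cube $\|\xi\|_\infty\leqslant\frac14$ they are equivalent to

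$$a_1=-a,\quad a_2=\frac a{1-a},\quad a_3=\frac{a_1}{1-a_1},\quad a_4=\frac{a_2+a_3}2,\quad a_5=\frac{a_4}{1+a_4},$$

which give $a_4=a^2/(1-a^2)$ and $a_5=a^2$. At an arbitrary point of the cube each of the five formulas holds with error at most $2\|q\|$. Their right-hand sides are Lipschitz for arguments in $[-\frac13,\frac13]$, so $|a_5-a^2|$ is at most an absolute constant times $\|q\|$.

Introduce variables for the sums $\xi_i+\xi_j$, and square these and the $\xi_i$. Each given form is a rational linear combination of the squares, so its vanishing becomes a linear equation. Finally, square $\xi_0$ successively $\ell$ times and call the last variable $\xi_d$. Errors in this chain stay bounded by a constant times $\|q\|$, because squaring has Lipschitz constant $\frac12$ on $[-\frac14,\frac14]$. This proves (a), and (b) follows from the explicit formulas. □

Our basic building block has eight parameters, indexed by

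$$\Theta=\{\pm1,\pm4,\pm7,\pm8\}.$$

We regard vectors in $\mathbb R^8$ as functions on $\Theta$ and multiply them pointwise. The constant function is denoted by $1$ and the identity function by $\theta$. Each $u\in\mathbb R^8$ is uniquely a polynomial $u_0+u_1\theta+\dots+u_7\theta^7$.

Let $P$ be the monic polynomial of degree eight with root set $\Theta$, and put

$$\langle u,v\rangle=\sum_{s\in\Theta}\frac{u(s)v(s)}{P'(s)}.$$

This symmetric bilinear form is nondegenerate but indefinite. Adjoints with respect to it are denoted by an asterisk. Diagonal matrices are self-adjoint, and Lagrange interpolation gives $\langle1,u\rangle=u_7$.

The function $\chi=(\theta^4-65\theta^2+784)/720$ equals $1$ at $\pm1,\pm8$ and $0$ at $\pm4,\pm7$. Hence

$$\chi^2=\chi,\qquad \langle\chi,1\rangle=\langle\chi,\theta\rangle=\langle\chi,\theta^2\rangle=0,\qquad\langle\chi,\theta^3\rangle=\tfrac1{720}. \tag{4}$$

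For a square matrix $K$ and a small vector $y$ we put

$$R_K(y)=T_y(I-KT_y)^{-1}=(I-T_yK)^{-1}T_y.$$

We decompose $y\in\mathbb R^8$ as $y=\xi\cdot1+\delta$, where $\xi=y(1)$. Thus $\delta=0$ means that all eight parameters are equal.

**Proposition 3.** *There are a rational $8\times8$ matrix $J$ and an integer $C\geqslant2$ such that, for $\|y\|_\infty\leqslant1/C$, the matrix $R=R_J(y)$ is defined and the functions*

$$h=\langle1,R1\rangle,\qquad\varphi=\langle\theta,R1\rangle,\qquad\psi=\langle1,R\theta\rangle$$

*satisfy*

$$\varphi-\psi+Ch^2\geqslant\|\delta\|^2/C,\qquad |h|,|\varphi|,|\psi|\leqslant C\|\delta\|. \tag{5}$$

*Moreover, if $\delta=0$, then*

$$\begin{aligned}R1&=\xi\cdot1,& R\theta&=\xi\theta+2\Big(\frac{\xi}{1-\xi}-\xi\Big)\theta\chi,\\ R^*\theta&=\xi\theta,& R^*1&=\xi\cdot1+2\Big(\frac{\xi}{1+\xi}-\xi\Big)\chi.\end{aligned} \tag{6}$$

**Proof.** We shall choose $J$ among the matrices satisfying

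$$\begin{aligned}J1&=0,& J\theta&=2\theta\chi,& J(\theta\chi)&=\theta\chi,\\ J^*\theta&=0,& J^*1&=-2\chi,& J^*\chi&=-\chi.\end{aligned} \tag{7}$$

(i) Such matrices exist. Choose rational vectors $a,a'$ with

$$\langle a,1\rangle=0,\quad\langle a,\theta\rangle=2,\quad\langle a,\theta\chi\rangle=1,$$

$$\langle a',\theta\rangle=0,\quad\langle a',1\rangle=2,\quad\langle a',\chi\rangle=1.$$

By (4), the map $Ju=\langle a,u\rangle\theta\chi-\langle\chi,u\rangle a'$ satisfies (7).

(ii) Consider the quadratic form

$$Q(u)=\langle\theta u,Ju\rangle-\langle u,J(\theta u)\rangle.$$

Under (7), its polarization at the pair $1,u$ is proportional to

$$\langle\theta,Ju\rangle+\langle\theta u,J1\rangle-\langle1,J(\theta u)\rangle-\langle u,J\theta\rangle=2\langle\chi,\theta u\rangle-2\langle u,\theta\chi\rangle=0.$$

Thus $Q$ is unchanged by adding a constant to $u$. Also, $Q(\theta)=2\langle\theta^3,\chi\rangle>0$. We now modify $J$, preserving (7), so that $Q$ becomes positive definite on $W_i=\operatorname{span}\{\theta,\dots,\theta^i\}$ successively for $i=2,\dots,6$.

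For such an $i$, let $\omega(u,v)=u_{i+1}v_i-u_iv_{i+1}$. This skew form vanishes when either argument is $1$ or $\theta$. Take the ordered basis

$$(v^1,\dots,v^8)=(1,\ \theta,\ \theta\chi,\ \theta^2,\ \theta^3,\ \theta^6,\ \theta^7,\ \chi),$$

and define $J'$ by $\langle v^j,J'v^k\rangle=\omega(v^j,v^k)$ for $j<k$ and $\langle v^j,J'v^k\rangle=0$ otherwise. Then $J'$ annihilates $1,\theta,\theta\chi$, its adjoint annihilates $1,\theta,\chi$, and

$$\langle u,J'v\rangle-\langle v,J'u\rangle=\omega(u,v).$$

Adding $\kappa J'$ to $J$ therefore preserves (7), and changes $Q$ on $W_i$ by $\kappa\,\omega(\theta u,u)=\kappa u_i^2$. The old form is positive definite on the hyperplane $W_{i-1}$ of $W_i$, so the new one is positive definite on $W_i$ for a large integer $\kappa$.

After these steps the same argument gives a $C_0>0$ for which $Q(u)+C_0\langle1,u\rangle^2=Q(u)+C_0u_7^2$ is positive definite on $W_7$. This form is unchanged by adding constants, so it is positive at every nonconstant $u$.

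(iii) From (7) we obtain

$$(I-\xi J)^{-1}1=1,\qquad (I-\xi J)^{-1}\theta=\theta\Big(1+\frac{2\xi\chi}{1-\xi}\Big),$$

$$(I-\xi J^*)^{-1}\theta=\theta,\qquad (I-\xi J^*)^{-1}1=1-\frac{2\xi\chi}{1+\xi}.$$

This proves (6). By (4) and (6), the functions $h,\varphi,\psi$ vanish on the line $\delta=0$, which gives the second part of (5).

The derivative of $R_J$ at $y$ in the direction $u$ is $(I-T_yJ)^{-1}T_u(I-JT_y)^{-1}$. On the line $\delta=0$, the derivative of $\varphi-\psi$ in this direction is therefore

$$\Big\langle u,\ \theta-\theta\Big(1+\frac{2\xi\chi}{1-\xi}\Big)\Big(1-\frac{2\xi\chi}{1+\xi}\Big)\Big\rangle.$$

This is zero, because $\chi$ takes only the values $0$ and $1$. Hence $\varphi-\psi+C_0h^2$ vanishes on the line together with its gradient. Since $R=T_y+T_yJT_y+\cdots$, its quadratic part at the origin is $Q(y)+C_0\langle1,y\rangle^2$. Taylor's formula at the point $\xi\cdot1$ now yields

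$$\varphi-\psi+C_0h^2=Q(\delta)+C_0\langle1,\delta\rangle^2+O(\|y\|\,\|\delta\|^2).$$

As $\delta(1)=0$, part (ii) gives the first inequality in (5) for sufficiently large $C$. □

Given a simple system in $\xi_0,\dots,\xi_d$, we use one block for each variable. Put $N=8(d+1)$ and write $y\in\mathbb R^N$ as $(y^0,\dots,y^d)$, where $y^i=\xi_i\cdot1+\delta^i$ as above. In particular, each $\xi_i$ is an entry of $y$. We extend $\langle\cdot,\cdot\rangle$ by summing over the blocks, denote the vector of ones by $e$, and put

$$E=(\|\delta\|^2+\|q(\xi)\|^2)^{1/2}.$$

Thus $E=0$ means that $y$ is constant on each block and that the constants solve the system. The next proposition compresses this condition into two inequalities.

**Proposition 4.** *Given a simple system and a rational $\mu\in[0,1]$, one can construct in polynomial time a rational $N\times N$ matrix $K$, a rational vector $w\geqslant\frac12e$ and a rational $r\in(0,\frac14]$ such that, for $\|y\|_\infty\leqslant r$, the functions*

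$$f(y)=\langle w,R_K(y)e\rangle,\qquad g(y)=\langle e,R_K(y)w\rangle$$

*are defined and have the following properties.*

(a) *If $f\leqslant0\leqslant g$, then $E\leqslant\mu|\xi_d|$.*

(b) *If $E=0$, then $f=0$ and $g\geqslant0$, with $g>0$ whenever $\mu\xi_d\neq0$.*

**Proof.** Let $K_0=\operatorname{diag}(J,\dots,J)$ and $R_0=R_{K_0}(y)$. Let $e^i$ be the indicator vector of block $i$, and let $h_i,\varphi_i,\psi_i$ be the functions of Proposition 3 evaluated at $y^i$. Put $\sigma_i=4C^4(d+1)i$, and let $\vartheta\in\mathbb R^N$ have blocks $\theta+\sigma_i\cdot1$. Finally, put

$$q_0=\tfrac12\mu\xi_d,\qquad F=(E^2+q_0^2)^{1/2}.$$

(i) *Construction of $K$.* If $q_l$ is linear, including the case $l=0$, put $q_l^+=q_l^-=q_l$. If it has the form (3), put

$$q_l^+=\xi_j-\frac{\xi_i}{1-\xi_i}=\frac{q_l}{1-\xi_i},\qquad q_l^-=\frac{\xi_j}{1+\xi_j}-\xi_i=\frac{q_l}{1+\xi_j}.$$

We claim that there are rational vectors $U_l,V_l$ and numbers $s_l$ such that, whenever $\delta=0$,

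$$\begin{aligned}\langle U_l,R_0e\rangle&=0,&\langle U_l,R_0\vartheta\rangle&=q_l^+,\\ \langle e,R_0V_l\rangle&=q_l^-,&\langle\vartheta,R_0V_l\rangle&=s_lq_l^-.\end{aligned} \tag{8}$$

In each block we may prescribe the pairings of $U_l$ with $1,\theta,\theta\chi$. We take the first to be zero. By (6), the other two allow block $i$ to contribute any linear combination of $\xi_i$ and $\xi_i/(1-\xi_i)$ to $\langle U_l,R_0\vartheta\rangle$. This gives the first line of (8).

Likewise, the pairings of block $i$ of $V_l$ with $1$ and $\chi$ allow its contribution $\pi_i$ to $\langle e,R_0V_l\rangle$ to be any linear combination of $\xi_i$ and $\xi_i/(1+\xi_i)$. Choose them so that $\sum\pi_i=q_l^-$. By (6),

$$\langle\vartheta,R_0V_l\rangle-s_lq_l^-=\sum_i\big(\xi_i\langle\theta,V_l^i\rangle+(\sigma_i-s_l)\pi_i\big).$$

At most one $\pi_j$ is nonlinear. Take $s_l=\sigma_j$ for this $j$, and $s_l=0$ if there is none. Each $(\sigma_i-s_l)\pi_i$ is then a constant multiple of $\xi_i$, and we cancel it by the choice of $\langle\theta,V_l^i\rangle$. This proves the claim.

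For an $\varepsilon\in(0,1]$ to be fixed below, define $K=K_0+K_1$ by

$$K_1u=-\sum_{i\ne j}\frac{C\langle e^j,u\rangle}{\sigma_i-\sigma_j}\,e^i-\varepsilon\sum_{l=1}^{\nu}\langle U_l,u\rangle V_l+\varepsilon\langle U_0,u\rangle V_0. \tag{9}$$

Put $R=R_K(y)$ and

$$H=\langle e,Re\rangle,\qquad\Phi=\langle\vartheta,Re\rangle,\qquad\Psi=\langle e,R\vartheta\rangle.$$

(ii) *The main estimate.* Let $D\geqslant2$ be an integer bounding $d$, $\nu$ and the absolute values of the coefficients of the system. All vectors and constant matrices above have norms bounded by a fixed power of $D$. Consequently, the $O$-estimates below hold for $\|y\|_\infty$ below a fixed negative power of $D$, with constants bounded by a fixed power of $D$. These bounds do not depend on $\varepsilon$ or $\mu$. Note that $F$ and $R$ are $O(\|y\|_\infty)$.

For arbitrary $\delta$, the identities (8) hold with error $O(\|\delta\|)$. We also have

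$$\langle e^i,R_0e\rangle=\langle e,R_0e^i\rangle=h_i,$$

$$\langle e^i,R_0\vartheta\rangle=\psi_i+\sigma_ih_i,\qquad\langle\vartheta,R_0e^i\rangle=\varphi_i+\sigma_ih_i,$$

and these quantities are $O(\|\delta\|)$ by (5). Hence $K_1R_0u$ and $(R_0K_1)^*u$ are $O(F)$ for $u\in\{e,\vartheta\}$. The identities $R=R_0+R_0K_1R=R_0+RK_1R_0$ give

$$R=R_0+R_0K_1R_0+R_0K_1RK_1R_0.$$

It follows that, for $u,v\in\{e,\vartheta\}$,

$$\langle u,Rv\rangle=\langle u,R_0v\rangle+\langle u,R_0K_1R_0v\rangle+O(\|y\|_\infty F^2). \tag{10}$$

The middle term on the right is $O(F^2)$. In particular,

$$\Phi=O(F),\qquad\Psi=O(F),\qquad H^2=\Big(\sum_ih_i\Big)^2+O(\|y\|_\infty F^2). \tag{11}$$

We now evaluate $\Phi-\Psi$ by (10). The matrix $R_0$ contributes $\sum_i(\varphi_i-\psi_i)$. The first sum in (9) contributes

$$-C\sum_{i\ne j}\frac{(\varphi_i+\sigma_ih_i)h_j-h_i(\psi_j+\sigma_jh_j)}{\sigma_i-\sigma_j}
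=C\sum_ih_i^2-C\Big(\sum_ih_i\Big)^2-C\sum_{i\ne j}\frac{\varphi_ih_j-h_i\psi_j}{\sigma_i-\sigma_j}.$$

By (5), the last term has absolute value at most

$$\frac{2C^3}{4C^4(d+1)}\Big(\sum_i\|\delta^i\|\Big)^2\leqslant\frac{\|\delta\|^2}{2C}.$$

The term of (9) with index $l\geqslant1$ contributes

$$\varepsilon\big(\langle e,R_0V_l\rangle\langle U_l,R_0\vartheta\rangle-\langle\vartheta,R_0V_l\rangle\langle U_l,R_0e\rangle\big)=\varepsilon q_l^2+\varepsilon\,O(\|\delta\|F+\|y\|_\infty F^2).$$

The term with index $0$ contributes the same expression with the opposite sign. Adding these contributions and using (5) and (11), we obtain

$$\Phi-\Psi+CH^2\geqslant\frac{\|\delta\|^2}{2C}+\varepsilon\|q\|^2-\varepsilon q_0^2-\varepsilon M\|\delta\|F-M\|y\|_\infty F^2 \tag{12}$$

for $\|y\|_\infty\leqslant1/M$. Here $M$ is a fixed power of $D$, which we take large enough to bound also $\|\vartheta\|_\infty$ and the constants in (10) and (11).

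(iii) *Choice of the parameters.* Put

$$\varepsilon=\frac1{2C(2M^2+1)},\qquad r=\frac{\varepsilon}{8M},\qquad\eta=\frac{\varepsilon}{2CM},\qquad w=e+\eta\vartheta.$$

Since $M\|\delta\|F\leqslant F^2/8+2M^2\|\delta\|^2$, the estimate (12) implies, for $\|y\|_\infty\leqslant r$,

$$\Phi-\Psi+CH^2\geqslant\varepsilon\big(E^2-q_0^2-\tfrac14F^2\big). \tag{13}$$

We have $f=H+\eta\Phi$ and $g=H+\eta\Psi$. If $f\leqslant0\leqslant g$, then $\Phi\leqslant\Psi$ and $-\eta\Psi\leqslant H\leqslant-\eta\Phi$. Thus $|H|\leqslant\eta MF$, and the left side of (13) is at most $\varepsilon F^2/4$. This gives $E^2-q_0^2\leqslant F^2/2$, that is, $E^2\leqslant3q_0^2$, which proves (a).

If $E=0$, then $K_1R_0e=0$, so $Re=R_0e$ and $H=\Phi=0$. Moreover $F=|q_0|$, and (8) and (10) give $\Psi\geqslant\varepsilon q_0^2-Mrq_0^2=\frac78\varepsilon q_0^2$. This proves (b). □

## Main result

We call the problem (1), (2) *elementary* if

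* $A^0,b^0,c^0,\Delta$ are rational, $n=m+1$, $\beta=0$ and $\gamma=0$;
* $\Delta$ has at most one nonzero entry in each row and column;
* in every scenario the feasible set is a segment on which $x_4,\dots,x_n$ are positive.

Let $B_i$ consist of all indices except $i$. In an elementary problem only the pairwise adjacent bases $B_1,B_2,B_3$ can be feasible.

**Theorem.** (a) *Let $S\subset\mathbb R^k$ be a compact set defined by a finite system of polynomial equations and weak inequalities with rational coefficients. There are an elementary problem and a rational $\varrho>0$ such that projection onto $k$ entries of $A$ maps the stability set of $B_1$ homeomorphically onto $\varrho S$.*

(b) *Deciding $\mathcal B$-stability for rational data and two given bases is $\forall\mathbb R$-complete. More precisely, from rational quadratic forms and an integer $\lambda\geqslant1$ written in binary, one can construct in polynomial time an elementary problem with these properties:*

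* *if the forms have no common nonzero real root, then $B_1$ is never optimal and the problem is $\{B_2,B_3\}$-stable, even with $\Delta$ replaced by $\lambda\Delta$;*
* *if they have such a root, then some scenario has a unique optimal solution, which is nondegenerate with basis $B_1$.*

(c) *For every $\ell\geqslant1$ there is an elementary problem with $m=80\ell+18$ and encoding length polynomial in $\ell$ which is not $\{B_2,B_3\}$-stable, and in which every scenario violating stability has a matrix entry in the interval $(0,2^{-2^\ell})$.*

**Comment.** By (a), a stability set can have the topology of any finite simplicial complex. It can also consist of one scenario with an entry of arbitrarily high algebraic degree.

By (b), deciding whether a given basis is optimal in some scenario is $\exists\mathbb R$-complete, with hardness already for elementary problems. Also, unless $\mathrm P=\exists\mathbb R$, no polynomial-time sufficient condition for two bases recognizes all problems that stay stable when the tolerances are multiplied by $2^m$. For one basis with a unique nondegenerate optimum, a factor $O(m)$ suffices: apply Rump's estimate of the distance to singularity [11] to the matrices in Cramer's formulas for the basic variables and reduced costs.

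Part (c) needs no complexity assumption. Its problem is unstable, yet every rational scenario whose entries have at most $2^\ell$ binary digits passes the test.

All three parts use exact entries in $A$; we make no claim for the case $\Delta>0$.

**Proof.** We first turn the functions of Proposition 4 into a linear program in step (i). We then prove (a), (b) and (c) in steps (ii), (iii) and (iv).

(i) Given $K$ and $w$, maximize $-\langle e,z\rangle$ over nonnegative $x_1,x_2,x_3\in\mathbb R$ and $v,z\in\mathbb R^N$ subject to

$$\begin{aligned}T_yv-z&=-e,\\ v-K(z-e)-x_3w&=e,\\ x_1-x_3-\langle w,z-e\rangle&=0,\\ x_2+x_3&=1.\end{aligned} \tag{14}$$

Here $m=2N+2$ and $n=m+1$. The only uncertain coefficients are the entries of $y$, which lie in distinct rows and columns.

With $R=R_K(y)$, the solutions of (14) form a line parametrized by $x_3$:

$$v=(I-KT_y)^{-1}(e+x_3w),\qquad z=e+R(e+x_3w),$$

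$$x_1=f+(1+\langle w,Rw\rangle)x_3,\qquad x_2=1-x_3.$$

Along this line the objective has slope $-g$.

At $y=0$ we have $R=0$, and each partial derivative of $f$ is an entry of $w$ divided by one of the numbers $P'(s)$. We can therefore decrease $r$, keeping its length polynomial, so that the following hold for $\|y\|_\infty\leqslant r$:

* $v$ and $z$ are positive for $0\leqslant x_3\leqslant1$;
* $|f|$ and $|\langle w,Rw\rangle|$ are at most $\frac14$;
* no partial derivative of $f$ vanishes.

The feasible set is then the segment

$$\max\Big\{0,\ \frac{-f}{1+\langle w,Rw\rangle}\Big\}\leqslant x_3\leqslant1.$$

Thus any rational box of vectors $y$ contained in $[-r,r]^N$ defines an elementary problem. Each of $x_1,x_2,x_3$ is nonconstant on the line, so $B_1,B_2,B_3$ are bases, and we read off the following table.

| Basis | Optimal exactly when | Optimal and nondegenerate exactly when |
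|---|---|---|
| $B_1$ | $f\leqslant0,\ g\geqslant0$ | $f<0,\ g\geqslant0$ |
| $B_2$ | $g\leqslant0$ | $g\leqslant0$ |
| $B_3$ | $f\geqslant0,\ g\geqslant0$ | $f>0,\ g\geqslant0$ |

In particular, a scenario violates $\{B_2,B_3\}$-stability exactly when $f\leqslant0<g$. The optimal solution is unique whenever $g\ne0$.

Put $\tau=r/(4\lambda)\leqslant\frac1{16}$, where $\lambda=1$ in parts (a) and (c). We fix the entry $\xi_0$ of $y$ at $\tau$ and let every other entry range over $[-4\tau,4\tau]$. This box stays in $[-r,r]^N$ when its tolerances are multiplied by $\lambda$.

(ii) Adjoin to the coordinates of $S$ all monomials up to the largest degree in its description, and the values of the polynomials in its inequalities. After multiplication by a positive rational number, this gives a homeomorphic copy $S'\subset[-1,1]^{k'}$ of $S$. It is defined by equations of degree at most two and by nonnegativity of some coordinates.

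Homogenize the equations with the variable $\xi_0$. Apply Proposition 2 with $\ell=1$, Proposition 4 with $\mu=0$, and step (i). For each coordinate required to be nonnegative, shorten the interval of the corresponding entry $\xi_i$ to $[0,4\tau]$.

By the table and Proposition 4, the basis $B_1$ is optimal exactly at those points of the box where $E=0$. By Proposition 2, the projection $y\mapsto(\xi_1,\dots,\xi_{k'})$ maps this compact set bijectively onto $\tau S'$, and is therefore a homeomorphism. Dropping the adjoined coordinates proves (a).

(iii) To the given forms in $\xi_1,\dots,\xi_k$ add the form $\xi_0^2-\xi_1^2-\dots-\xi_k^2$. This does not affect the existence of a nonzero root. Let $L$ be the length of the enlarged system. Apply Proposition 2 with $\ell=\alpha L$, Proposition 4 with $\mu=1/(4M_0)$, and step (i).

Suppose that $B_1$ is optimal for some $y$ with $\|y\|_\infty\leqslant r$ and $\xi_0=\tau$. Proposition 4(a) gives $M_0\|q\|\leqslant|\xi_d|/4$. By Proposition 2(a),

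$$\tfrac45\tau^{2^\ell}\leqslant\xi_d\leqslant\tfrac43\tau^{2^\ell}, \tag{15}$$

and each of the forms satisfies

$$|p_j(\xi)|\leqslant\tfrac13\tau^{2^\ell}<2^{-2^\ell}\tau^2.$$

The last inequality uses $\tau\leqslant\frac14$ and $\ell\geqslant2$. By Proposition 1(b), the forms have a common nonzero root. Hence, if there is no such root, $B_1$ is never optimal in the enlarged box, and the table shows that the problem with tolerances $\lambda\Delta$ is $\{B_2,B_3\}$-stable.

Conversely, a nonzero root can be scaled so that $\xi_0=\tau$, and then has maximum norm $\tau$. Extend it by Proposition 2(b) and take $\delta=0$. This gives a point of the box with $E=0$, $\|y\|_\infty\leqslant3\tau$ and $\xi_d=\tau^{2^\ell}\neq0$. By Proposition 4(b), $f=0<g$ there. Since the partial derivatives of $f$ do not vanish, a small change of one free entry gives a scenario with $f<0<g$. Its optimal solution is unique and nondegenerate, with basis $B_1$.

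Together with Proposition 1(a), this proves $\forall\mathbb R$-hardness.

For membership, a basis $B$ fails to give a nondegenerate optimal solution exactly when one of the following holds:

* $A_B$ has a nonzero null vector;
* there are solutions of $A_Bx_B=b$ and $A_B^tp=c_B$ with a nonpositive entry in $x_B$ or a negative entry in $A^tp-c$.

The existence of a scenario in which both given bases fail is thus an existential sentence over the reals of polynomial length. This completes (b).

(iv) Repeat the construction in (iii) with no forms, the single initial variable $\xi_0$, and the prescribed $\ell$. Then $d=5\ell$, so $m=16(d+1)+2=80\ell+18$. Extending $\xi_0=\tau$ by Proposition 2(b) and taking $\delta=0$ gives a scenario with $f=0<g$, so the problem is not $\{B_2,B_3\}$-stable. In every violating scenario $B_1$ is optimal, so (15) holds. Since $\tau\leqslant\frac1{16}$, the matrix entry $\xi_d$ lies in $(0,2^{-2^\ell})$. □
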